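\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\UG}{\textsf{SquareCB.UG}}
\newcommand{\RegCB}{\mathbf{Reg}_{\mathsf{CB}}}
\newcommand{\RegSq}{\mathbf{Reg}_{\mathsf{Sq}}}
\newcommand{\RegLog}{\mathbf{Reg}_{\mathsf{Log}}}

\title{A Short Analysis of Contextual Bandits\\ with Uninformed Feedback Graphs}
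\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual bandits with uninformed feedback graphs, the learner must act before knowing which losses her action will reveal.
\citet{zhang2024efficient} reduced this problem to online regression and bounded the regret in terms of the independence number of the graphs.
We give a short proof of both of their main theorems, for the same algorithm and parameters, with explicit constants.
It rests on one observation: among independently sampled actions, those that no other sample observes form an independent set.
Counting them and summing a geometric series replaces the graph-theoretic lemma behind the original proof.
Beyond elementary inequalities, we use only the minimax theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we revisit contextual bandits with directed feedback graphs. In each of $T$ rounds, a learner sees a context, plays one of $K$ actions, and observes the losses of its out-neighbors in a graph.
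For the \emph{uninformed} setting, where the graph is random and hidden at decision time, \citet{zhang2024efficient} proposed \UG.
This algorithm predicts both the losses and the graph, and then minimizes a Decision-Estimation Coefficient (DEC) built from the predictions.
Up to logarithms and the cost of regression, its regret is $\sqrt{\alpha(\calG)T}$, where $\alpha(\calG)$ is the largest expected independence number in the graph class.
If each graph is disclosed after the decision, $\alpha(\calG)T$ improves to the sum of the expected independence numbers of the individual rounds.

Most of the work in their proof goes into bounding the DEC.
They maximize over losses in closed form, apply the minimax theorem, mix in uniform exploration, and control the error terms that the mixing creates.
The mixing is needed to invoke Lemma~5 of \citet{alon2015online}, which has a substantial proof of its own: the weights are discretized, each node is blown up into a clique, and Tur\'an's theorem is applied repeatedly as nodes are deleted.

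\paragraph{Contributions.}
We prove both guarantees in Section~\ref{sec:analysis}, with no step deferred. There are three simplifications.
\begin{itemize}
\item The graph inequality we need follows from one expectation and one geometric series (Lemma~\ref{lem:graph}). It uses no discretization, auxiliary graph, induction, or Tur\'an-type theorem.
\item The DEC is bounded by adding two one-line estimates (Lemma~\ref{lem:dec}). No exploration is mixed in, so there are no error terms. The original factor $\log(K\gamma)$, where $\gamma$ is the parameter of the algorithm, improves to $\log(1+\gamma)$.
\item The reduction to regression uses the Kullback--Leibler divergence directly (Lemma~\ref{lem:reduction}). It needs neither a second DEC over graphs nor the triangular discrimination bound of \citet{foster2021efficient}.
\end{itemize}
We also state a condition that the original proof uses tacitly: an edge is uncorrelated with the loss it reveals. Appendix~\ref{app:example} shows that both theorems fail without it.

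\paragraph{Related works.}
Feedback graphs were introduced by \citet{mannor2011bandits}, and the Tur\'an-based argument for directed graphs is due to \citet{alon2013bandits,alon2015online}.
The statement closest to our Lemma~\ref{lem:graph} is Lemma~1 of \citet{kocak2014efficient}, which also has an offset in the denominator and remains in current use \citep{zhang2026first}.
It is proved by the clique construction and has $K$ inside the logarithm.
Our count of unobserved samples adapts the leave-one-out argument for the missing mass \citep{good1953population}, which \citet{maurer2022concentration} developed in metric spaces. It also resembles the probabilistic proof of the Caro--Wei bound \citep{alon2016probabilistic}.
We are not aware of an earlier use of it to prove a feedback graph inequality.

The DEC framework comes from \citet{foster2020beyond} and \citet{foster2021statistical}.
From the latter we take two standard ideas: changing measure through the Hellinger distance, and bounding the DEC by minimax duality followed by Thompson sampling, in the manner of \citet{russo2016information}.
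Thompson sampling on feedback graphs was analyzed by \citet{liu2018analysis}, who add uniform exploration for directed graphs, and by \citet{bubeck2020first}.
Finally, we keep the outline of \citet{zhang2023practical,zhang2024efficient}, including the minimax step, the cancellation for nodes without self-loops, Jensen's inequality for random graphs, and the comparison of two DEC values for fully revealed graphs.

\section{Preliminary}\label{sec:pre}

Let $K\ge2$, let $\Delta([K])$ be the simplex over $[K]=\{1,\dots,K\}$, and let $\log$ be the natural logarithm.
We identify a directed graph with its adjacency matrix $G\in\{0,1\}^{K\times K}$, where $G_{i,j}=1$ means that $i$ observes $j$.
The graph is \emph{strongly observable} if each node without a self-loop is observed by all other nodes.

In round $t$, a possibly adaptive environment generates a context $x_t\in\calX$, losses $\ell_t\in[0,1]^K$, and a strongly observable graph $G_t$.
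The learner sees only $x_t$, draws $i_t\sim p_t$ with fresh randomness, and observes $\ell_{t,j}$ whenever $G_{t,i_t,j}=1$.
She also sees the entries $G_{t,i,j}$ for $(i,j)\in S_t$. Here $S_t=\{i_t\}\times[K]$ for \emph{partially revealed} graphs, and $S_t=[K]\times[K]$ for \emph{fully revealed} graphs.
We write $\E_t$ for expectation given the past and $x_t$.

\paragraph{Realizability and oracle assumptions.}
The learner knows a class $\calF$ of functions $\calX\times[K]\to[0,1]$ and a class $\calG$ of functions $\calX\times[K]\times[K]\to[0,1]$.

\begin{assumption}[Realizability]\label{asm:real}
There are $f^\star\in\calF$ and $g^\star\in\calG$ such that, with $v^\star_t=f^\star(x_t,\cdot)$ and $M^\star_t=g^\star(x_t,\cdot,\cdot)$, for all $t,i,j$,
\begin{equation}\label{eq:real}
\E_t[\ell_t]=v^\star_t,\qquad \E_t[G_t]=M^\star_t,\qquad \E_t\big[G_{t,i,j}(\ell_{t,j}-v^\star_{t,j})\big]=0 .
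\end{equation}
\end{assumption}

The third identity follows from the first when $\ell_t$ and $G_t$ are conditionally independent.
\citet{zhang2024efficient} do not list it, but they use it in the proof of their Theorem~4.1 to equate excess squared loss with estimation error. We use it only for that same step.
The regret is
\[
\RegCB=\E\Big[\sum_{t=1}^T\big(v^\star_{t,i_t}-\min_{i}v^\star_{t,i}\big)\Big].
\]

\begin{assumption}[Regression oracles]\label{asm:oracle}
Before round $t$, two oracles trained on the earlier observations output $f_t\in\conv(\calF)$ and $g_t\in\conv(\calG)$. For all $f\in\calF$ and $g\in\calG$,
\begin{align*}
\sum_{t=1}^T\sum_{j=1}^K G_{t,i_t,j}\Big[(f_t(x_t,j)-\ell_{t,j})^2-(f(x_t,j)-\ell_{t,j})^2\Big]&\le\RegSq,\\
\sum_{t=1}^T\sum_{(i,j)\in S_t}\Big[\ell_{\log}(g_t(x_t,i,j),G_{t,i,j})-\ell_{\log}(g(x_t,i,j),G_{t,i,j})\Big]&\le\RegLog,
\end{align*}
where $\ell_{\log}(u,b)=-b\log u-(1-b)\log(1-u)$.
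\end{assumption}

We abbreviate $\vhat_t=f_t(x_t,\cdot)$, $M_t=g_t(x_t,\cdot,\cdot)$, and $R=\max\{\RegSq,\RegLog\}$. When tuning $\gamma$, we follow the usual convention $R\ge1$.\footnote{It serves only to write $\log(1+\gamma)$ as $O(\log(KT))$. The original proof absorbs $\log(K\gamma)$ in the same way.}

\paragraph{Independence number.}
Let $\alpha(G)$ be the largest size of a set of nodes with no edge, in either direction, between distinct members.
For $M\in[0,1]^{K\times K}$, let $\alpha(M)$ be the minimum of $\E[\alpha(G)]$ over random strongly observable graphs with $\E[G]=M$, or $\infty$ if there are none.
Set $\alpha_t=\alpha(M^\star_t)$ and $\alpha(\calG)=\sup_{g\in\calG,x\in\calX}\alpha(g(x,\cdot,\cdot))$.
Taking mixtures of random graphs shows that $\alpha(M)$ is convex in $M$, so $\alpha(M_t)\le\alpha(\calG)$.
Bounds involving $\alpha(\calG)$ are vacuous unless it is finite, in which case it lies in $[1,K]$.

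\paragraph{Minimax theorem.}
Let $L(p,z)$ be affine in $p\in\Delta([K])$ for each $z$ in a set $Z$.
Suppose that for every finitely supported distribution of $z$, some $p$ has $\E[L(p,z)]\le c$. Then a single $p$ has $L(p,z)\le c$ for all $z\in Z$.
For finite $Z$ this is the theorem of \citet{neumann1928theorie}, and the general case follows by compactness of the simplex.

\section{Algorithm and Regret Guarantees}\label{sec:alg}

For $\gamma>0$, $\vhat\in[0,1]^K$, and $M\in[0,1]^{K\times K}$, define
\begin{equation}\label{eq:dec}
\dec_\gamma(p;\vhat,M)=\sup_{i^\star\in[K],\,v\in[0,1]^K}\Big[\langle p,v\rangle-v_{i^\star}-\frac\gamma4\sum_{i,j}p_iM_{i,j}(v_j-\vhat_j)^2\Big],
\end{equation}
and let $\dec_\gamma(\vhat,M)$ be its minimum over $p\in\Delta([K])$.
In round $t$, \UG{} draws its action from a minimizer $p_t$ of $\dec_\gamma(\cdot\,;\vhat_t,M_t)$ and passes what it observes to the oracles.
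The following results are Theorems~3.1 and~3.2 of \citet{zhang2024efficient}, with constants and logarithms made explicit.

\begin{theorem}\label{thm:partial}
Let Assumptions~\ref{asm:real} and~\ref{asm:oracle} hold with partially revealed graphs. For every $\gamma\ge2$, \UG{} satisfies
\begin{equation}\label{eq:partial}
\RegCB\le\frac{4\log(1+\gamma)}{\gamma}\,\alpha(\calG)T+\gamma R .
\end{equation}
The choice $\gamma=\max\{4,\sqrt{\alpha(\calG)T\log(KT)/R}\}$ gives $\RegCB\le9\sqrt{\alpha(\calG)TR\log(KT)}$.
\end{theorem}

\begin{theorem}\label{thm:full}
Let Assumptions~\ref{asm:real} and~\ref{asm:oracle} hold with fully revealed graphs. For every $\gamma\ge4$, \UG{} satisfies
\begin{equation}\label{eq:full}
\RegCB\le\frac{8\log(1+\gamma)}{\gamma}\,\E\Big[\sum_{t=1}^T\alpha_t\Big]+\frac54\gamma R .
\end{equation}
With $A=\E[\sum_t\alpha_t]$, the choice $\gamma=\max\{12,\sqrt{A/R}\}$ gives $\RegCB\le18\log(KT)\sqrt{AR}$.
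\end{theorem}

The original form of Theorem~\ref{thm:full} is the case where $\sum_t\alpha_t$ is a fixed number.

\section{Analysis}\label{sec:analysis}

We first reduce the regret to the DEC of the predicted graph and bound that DEC by the independence number. Fully revealed graphs then need one more inequality.

\subsection{Analysis for Partially Revealed Graphs}\label{sec:partial}

For $a,b\in[0,1]$, let $\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, with the usual conventions at the endpoints.
Applying $\log u\ge1-1/u$ to $u=\sqrt{a/b}$ and to $u=\frac{1-a}{1-b}$ gives
\[
\kl(a,b)\ge2(a-\sqrt{ab})+(b-a)=(\sqrt a-\sqrt b)^2 .
\]
Set $d_{t,i,j}=\kl(M^\star_{t,i,j},M_{t,i,j})$. Since $(y+z)^2\le2y^2+2z^2$, it follows that
\begin{equation}\label{eq:compare}
M_{t,i,j}\le2M^\star_{t,i,j}+2d_{t,i,j}
\qquad\text{and}\qquad
M^\star_{t,i,j}\le2M_{t,i,j}+2d_{t,i,j}.
\end{equation}

\begin{lemma}\label{lem:reduction}
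In both settings, $\RegCB\le\E\big[\sum_t\dec_\gamma(\vhat_t,M_t)\big]+\gamma R$.
\end{lemma}

\begin{proof}
Let $e_{t,j}=(v^\star_{t,j}-\vhat_{t,j})^2$, and take $f=f^\star$ and $g=g^\star$ in Assumption~\ref{asm:oracle}.
The excess squared loss on action $j$ is $e_{t,j}+2(v^\star_{t,j}-\vhat_{t,j})(\ell_{t,j}-v^\star_{t,j})$, and by \eqref{eq:real} the cross term has mean zero after multiplication by $G_{t,i_t,j}$.
The excess log loss on $(i,j)$ has conditional mean $d_{t,i,j}\ge0$, and row $i$ is revealed with probability $p_{t,i}$ or $1$. Hence
\begin{equation}\label{eq:oracles}
\E\Big[\sum_{t,i,j}p_{t,i}M^\star_{t,i,j}e_{t,j}\Big]\le R,
\qquad
\E\Big[\sum_{t,i,j}p_{t,i}d_{t,i,j}\Big]\le R .
\end{equation}
Now put $v=v^\star_t$ in \eqref{eq:dec}, and use \eqref{eq:compare} and $e_{t,j}\le1$:
\[
\langle p_t,v^\star_t\rangle-\min_iv^\star_{t,i}-\dec_\gamma(\vhat_t,M_t)
\le\frac\gamma4\sum_{i,j}p_{t,i}M_{t,i,j}e_{t,j}
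\le\frac\gamma2\sum_{i,j}p_{t,i}\big(M^\star_{t,i,j}e_{t,j}+d_{t,i,j}\big).
\]
Sum over $t$, take expectations, and apply \eqref{eq:oracles}.
\end{proof}

The next lemma contains all the graph theory we need.

\begin{lemma}\label{lem:graph}
Let $M\in[0,1]^{K\times K}$, $p\in\Delta([K])$, and $w_j=\sum_ip_iM_{i,j}$. For every $\eps>0$,
\[
\sum_{j=1}^K\frac{p_j(1-p_j)}{w_j+\eps}\le1+\alpha(M)\log\Big(1+\frac1\eps\Big).
\]
\end{lemma}

\begin{proof}
The left side is convex in $M$. By Jensen's inequality and the definition of $\alpha(M)$, we may therefore assume that $M$ is a strongly observable graph $G$.
Let $U$ be its set of nodes with self-loops. Each $j\notin U$ has $w_j=1-p_j$, so these nodes contribute at most $\sum_jp_j=1$.

Draw $I_1,\dots,I_n$ independently from $p$. Call an index $k$ \emph{hidden} if $I_k\in U$ and no $I_l$ with $l\ne k$ observes $I_k$.
The nodes at two hidden indices have no edge between them in either direction, and they are distinct because they have self-loops.
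So at most $\alpha(G)$ indices are hidden. Taking expectations gives
\[
n\sum_{j\in U}p_j(1-w_j)^{n-1}\le\alpha(G)\qquad\text{for every }n\ge1 .
\]
Expanding $1/(w_j+\eps)$ as a geometric series, we conclude that
\[
\sum_{j\in U}\frac{p_j}{w_j+\eps}
=\sum_{n\ge1}\sum_{j\in U}\frac{p_j(1-w_j)^{n-1}}{(1+\eps)^n}
\le\sum_{n\ge1}\frac{\alpha(G)}{n(1+\eps)^n}
=\alpha(G)\log\Big(1+\frac1\eps\Big).\qedhere
\]
\end{proof}

In the DEC, the offset $\eps$ comes from the constraint $v\in[0,1]^K$ in \eqref{eq:dec}. The original proof relaxes this constraint and adds uniform exploration instead.

\begin{lemma}\label{lem:dec}
For all $\vhat\in[0,1]^K$, $M\in[0,1]^{K\times K}$, and $\gamma\ge2$,
\[
\dec_\gamma(\vhat,M)\le\frac{4\alpha(M)\log(1+\gamma)}{\gamma}.
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to fix a finitely supported distribution of $(i^\star,v)$ and find a $p$ for which the bracket in \eqref{eq:dec} obeys the bound in expectation.
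Let $p$ be the law of $i^\star$, and set
\[
w_j=\sum_ip_iM_{i,j},\qquad X_j=p_j-\mathbf 1\{i^\star=j\},\qquad Y_j=v_j-\vhat_j .
\]
Since $\E[X_j]=0$, we have $\E[X_jY_j]=\E[X_jv_j]$. The expected bracket is thus $\sum_jc_j$, where $c_j=\E[X_jY_j-\frac\gamma4w_jY_j^2]$.
Using $v_j\in[0,1]$ in the first line and completing the square in the second,
\begin{align*}
c_j&\le\E[X_jv_j]\le\E[\max\{X_j,0\}]=p_j(1-p_j),\\
\gamma w_jc_j&=\E\big[X_j^2-(X_j-\tfrac\gamma2w_jY_j)^2\big]\le\E[X_j^2]=p_j(1-p_j).
\end{align*}
Add the two lines, divide by $1+\gamma w_j$, and apply Lemma~\ref{lem:graph} with $\eps=1/\gamma$:
\[
\sum_jc_j\le\frac2\gamma\sum_j\frac{p_j(1-p_j)}{w_j+1/\gamma}\le\frac2\gamma\big(1+\alpha(M)\log(1+\gamma)\big).
\]
The claim follows because $\alpha(M)\log(1+\gamma)\ge\log3>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Lemmas~\ref{lem:reduction} and~\ref{lem:dec}, together with $\alpha(M_t)\le\alpha(\calG)$, give \eqref{eq:partial}.

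For the tuned bound, let $B=\alpha(\calG)T\log(KT)$.
If $B<16R$, then $\RegCB\le T\le2B\le8\sqrt{BR}$.
Otherwise $\gamma=\sqrt{B/R}\le KT$, so $\log(1+\gamma)\le2\log(KT)$, and \eqref{eq:partial} is at most $8B/\gamma+\gamma R=9\sqrt{BR}$.
\end{proof}

\subsection{Analysis for Fully Revealed Graphs}\label{sec:full}

When all rows of $G_t$ are revealed, the oracle controls the error in every entry. This lets us pass from the DEC of the predicted graph to that of the true mean graph.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Each row is now revealed with probability $1$, so the second bound in \eqref{eq:oracles} strengthens to $\E[\sum_{t,i,j}d_{t,i,j}]\le R$.
By \eqref{eq:compare}, $M_{t,i,j}\ge\frac12M^\star_{t,i,j}-d_{t,i,j}$. Substituting this into \eqref{eq:dec} and using $p_i(v_j-\vhat_{t,j})^2\le1$ yields
\[
\dec_\gamma(\vhat_t,M_t)\le\dec_{\gamma/2}(\vhat_t,M^\star_t)+\frac\gamma4\sum_{i,j}d_{t,i,j}.
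\]
By Lemma~\ref{lem:dec}, the first term on the right is at most $8\alpha_t\log(1+\gamma)/\gamma$. Lemma~\ref{lem:reduction} now gives \eqref{eq:full}.

For the tuned bound, note that $T\le A\le KT$. If $A<144R$, then $\RegCB\le T\le A\le12\sqrt{AR}$.
Otherwise $\gamma=\sqrt{A/R}\le KT$, and \eqref{eq:full} is at most $(16\log(KT)+\frac54)\sqrt{AR}$.
Both bounds are at most $18\log(KT)\sqrt{AR}$, since $KT\ge2$.
\end{proof}

\appendix
\section{Omitted Details in Section~\ref{sec:pre}}\label{app:example}

This appendix is not used in the proofs. It shows that neither theorem holds if the third identity in \eqref{eq:real} is dropped.

Take $K=2$ and a single context. Let $\ell_{t,2}=\frac12$, and let the $\ell_{t,1}$ be independent Bernoulli variables with mean $\frac34$.
Set $G_{t,1,1}=1-\ell_{t,1}$, and set the other three entries of $G_t$ to $1$.
These graphs are strongly observable and have independence number $1$.
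With $\calG=\{g^\star\}$, we have $\RegLog=0$.

Let $\calF=\{f^\star,f^\circ\}$, where $f^\star=(\frac34,\frac12)$ and $f^\circ=(0,\frac12)$.
The loss oracle predicts $f^\circ$ until it first incurs a nonzero loss, and runs exponential weights on $\calF$ afterwards.
On $\eta$-exp-concave losses, exponential weights has regret at most $\eta^{-1}\log|\calF|$ \citep[Section~3.3]{cesa2006prediction}.
The squared loss of a round is $\frac14$-exp-concave and at most $2$, so $\RegSq=2+4\log2$ is a valid bound on every input sequence.

Suppose that $\gamma\ge10$ and the prediction is $f^\circ$.
For $p=(1,0)$, the bracket in \eqref{eq:dec} is at most $0$ when $i^\star=1$. When $i^\star=2$, it equals
\[
v_1-v_2-\frac{\gamma}{16}v_1^2-\frac\gamma4\Big(v_2-\frac12\Big)^2\le-\frac12+\frac5\gamma\le0 .
\]
Every other $p$ has DEC at least $p_2/2>0$, as $i^\star=1$ and $v=f^\circ$ show.
So the algorithm plays action $1$. It then sees $\ell_{t,1}$ only when that loss is $0$, and the oracle keeps predicting $f^\circ$.
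Both choices of $\gamma$ in Section~\ref{sec:alg} exceed $10$ for large $T$, and the regret is then $T/4$ in both settings.

\end{document}
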